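# Online Job Scheduling under Precedence Constraints: Optimal Horizon-Free Regret in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated scheduling of $n$ jobs on one machine under $m$ precedence constraints, where the processing times of each trial are revealed only after its schedule is chosen. Fujita, Hatano, Kijima and Takimoto obtained $(2-2/(n+1))$-regret $O(n^2\sqrt T)$ over $T$ trials, in $O(n^4)$ time per trial. We give a deterministic algorithm whose regret at the same factor is at most $n(n-1)/2$ for every $T$, and which takes $O((n+m)\log n)$ time per trial. No deterministic algorithm has sublinear regret at a smaller factor. At this factor and every larger one, our worst-case regret equals the deterministic minimax value once $T\ge n(n-1)/2$. The algorithm also handles weighted completion times, a case those authors left open. With randomization, we obtain the factor $2-\Omega(1/\sqrt{\log n})$ in polynomial time, again with regret of the optimal order $n^2$.

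## 1 Introduction

Minimizing the total completion time on one machine under precedence constraints is a classical NP-hard problem. When the same jobs are run day after day, their durations often vary and are known only afterwards. The scheduler must then learn a good order from experience. We use the model of Fujita, Hatano, Kijima and Takimoto [9], extended with weights.

Let $[n]=\{1,\dots,n\}$ be the set of jobs, with $n\ge2$. The precedence constraints form an acyclic set $\mathcal A$ of $m$ arcs, where $(j,i)\in\mathcal A$ requires $j$ to be processed before $i$. We write $j\preceq i$ if $j=i$ or there is a directed path from $j$ to $i$. A schedule is a permutation vector $\sigma\in[n]^n$, in which the first job has value $n$ and the last has value $1$. Let $\mathcal F$ be the set of schedules that respect $\mathcal A$.

Each job $i$ has a fixed, known weight $w_i>0$, and $W=\sum_iw_i$. For processing times $\ell$, the total weighted completion time is
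$$\mathrm{cost}(\sigma,\ell)=\sum_j\ell_jW_j(\sigma),\qquad\text{where } W_j(\sigma)=\sum_{i:\,\sigma_i\le\sigma_j}w_i .$$
For unit weights, the case studied in [9], this is $\sigma\cdot\ell$.

In trial $t=1,\dots,T$, the player chooses $\sigma_t\in\mathcal F$ and then receives $\ell_t\in[0,1]^n$. Its $\alpha$-regret is $\mathrm{ALG}-\alpha\,\mathrm{OPT}$, where
$$\mathrm{ALG}=\sum_{t=1}^T\mathrm{cost}(\sigma_t,\ell_t),\qquad \mathrm{OPT}=\min_{\sigma\in\mathcal F}\sum_{t=1}^T\mathrm{cost}(\sigma,\ell_t).$$
We put $\alpha_n=2-2/(n+1)$. Running times count arithmetic operations and comparisons at unit cost.

The main theorem of [9] gives $\alpha_n$-regret $O(n^2\sqrt T)$ in $O(n^4)$ time per trial. That paper asks whether this regret bound is tight, and how weights can be handled. We answer both questions. Our algorithm has $\alpha_n$-regret at most $n(n-1)/2$ for unit weights and at most $(n-1)W$ in general, and it runs in near-linear time (Theorem 2). For unit weights, it is exactly minimax optimal among deterministic algorithms of any running time (Theorem 3).

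A second, randomized algorithm reaches the factor obtainable offline from Karakostas's vertex cover algorithm, up to an arbitrarily small fraction of its distance from $2$. It can also compete with changing schedules (Theorem 5). The table compares the bounds for unit weights.

| Algorithm | Factor $\alpha$ | $\alpha$-regret | Time per trial |
|---|---|---|---|
| [9], deterministic | $\alpha_n$ | $O(n^2\sqrt T)$ | $O(n^4)$ |
| **Theorem 2**, deterministic | $\alpha_n$ | $\le n(n-1)/2$ | $O((n+m)\log n)$ |
| [12] with [2, 8, 18], randomized | $2-\Omega(1/\sqrt{\log n})$ | $O(n^2\sqrt T)$ | polynomial |
| **Corollary 1**, randomized | $2-\Omega(1/\sqrt{\log n})$ | $O(n^2)$ | polynomial |

## 2 Related Research

One line of work designs online algorithms directly for permutations. Without precedence constraints, $1$-regret $O(n^2\sqrt T)$ is achievable [1, 23]. The algorithm of [9] handles the constraints by gradient descent, two projections and rounding. Its $\sqrt T$ bound is still the one quoted for this problem in recent work [7].

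A second line converts offline approximation algorithms into online ones [10, 11, 12, 16], with regret growing as $\sqrt T$. Our offline problem is a special case of weighted vertex cover [2, 8], so these conversions can be combined with the algorithm of Karakostas [18]. It is also known that dependence on $T$ can be traded for slack in the factor (see, e.g., [20, 25]). The additive term then grows as the slack shrinks. Theorem 2 uses no slack, and the additive term in Theorem 5 does not depend on the gap between the offline factor and $2$.

A third line is list update, which corresponds to unit weights and standard basis vectors $\ell_t$. In that case, if $\mathcal A=\emptyset$, our algorithm is the frequency-count rule analyzed by Bentley and McGeoch [5]. The threshold $2-2/(n+1)$ is classical there, with the lower bound due to Karp and Raghavan (see [13]). Theorem 3 refines that adversary to determine the additive term. Pacut et al. [21] extend Move-to-Front to precedence constraints. Their inversion inequality yields an additive term independent of $T$ for one unit request per trial. They do not treat simultaneous or fractional requests, or weights.

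Our update rule adapts the weighted round-robin rule of Jäger and Warode [15], in which jobs lend their weight to unfinished predecessors. They obtain an offline $2$-approximation in $O(n^2)$ time. Li [19] gives a near-linear-time offline $(2+\varepsilon)$-approximation by linear programming. In our version of the rule, each job joins the process at a level that records all earlier trials. This lets one accounting argument cover the whole sequence.

## 3 Online Scheduling Algorithm over the Permutations

This section describes the algorithm PermFill and bounds its loss.

### 3.1 Main Structure

The algorithm keeps a *height* for each job and processes low jobs first. A height vector $x\in\mathbb R^n_+$ is *monotone* if $x_j\le x_i$ whenever $j\preceq i$. After each trial, the processing time of a job is spent on raising that job and its successors.

**Algorithm 1 (PermFill).**

1. Fix a topological order of the jobs, and let $x_1=0$.
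2. For $t=1,2,\dots$:
   - (a) Let $\sigma_t$ process the jobs in nondecreasing order of $x_{t,j}$, breaking ties by the topological order.
   - (b) Receive $\ell_t$ and set $x_{t+1}=\mathrm{Fill}(x_t,\ell_t)$.

**Algorithm 2 (Fill).** The input is a monotone $x$ and a vector $\ell\ge0$.

1. Give each job $j$ a *stock* $r_j=\ell_j$.
2. Raise a level $u$ continuously from $0$ until all stocks are empty, under the following rules.
   - (a) Job $i$ is *live* if $r_j>0$ for some $j\preceq i$. One such $j$ is its *supplier*. If $r_i>0$, the supplier is $i$ itself. Suppliers change only when some stock runs out.
   - (b) A live job $i$ is *active* if $x_i\le u$. An active job $i$ drains the stock of its supplier at rate $w_i$.
3. Let $d_i$ be the first level at which $i$ is not live. Output $x'$, where $x'_i=\max\{x_i,d_i\}$.

Let $\rho_j(u)$ be the total rate at which the stock of $j$ is drained at level $u$.

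**Lemma 1.** *Fill terminates and has the following properties.*

1. *The output $x'$ is monotone, $x'\ge x$, and job $i$ is active exactly on $[x_i,x'_i)$.*
2. *For every $j$, $\int_0^\infty\rho_j(u)\,du=\ell_j$.*
3. *If $\rho_j(u)>0$, then $u\le x'_j$ and $u\le x_j+\ell_j/w_j$.*

*Proof.* While $u\ge x_j$ and $r_j>0$, job $j$ drains its own stock at rate $w_j$. The stock is therefore empty by level $x_j+\ell_j/w_j$. This proves termination, property 2, and the second inequality of property 3. If $\rho_j(u)>0$, then $j$ is live at level $u$, so $u<d_j\le x'_j$.

Stocks never increase, so $i$ is live exactly on $[0,d_i)$ and active exactly on $[x_i,x'_i)$. If $j\preceq i$ and $j$ is live, then so is $i$. Hence $d$ is monotone, and so is its coordinatewise maximum with $x$. ∎

In particular, every $\sigma_t$ belongs to $\mathcal F$.

### 3.2 Analysis of the Loss

We express both ALG and OPT through the final heights $z=x_{T+1}$. Define
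$$S(u)=\{i:z_i\ge u\},\qquad N(u)=\sum_{i\in S(u)}w_i .$$
The function $N$ is nonincreasing, and $N(u)=W$ for $u\le0$. Write $\rho_{t,j}$ for the rates in trial $t$. The intervals $[x_{t,i},x_{t+1,i})$ partition $[0,z_i)$, so Lemma 1 gives
$$\sum_{t,j}\rho_{t,j}(u)=N(u)\quad\text{for all but finitely many }u>0. \tag{1}$$

The next lemma applies the standard single-machine inequality [22] to each set $S(u)$.

**Lemma 2.**
$$\mathrm{OPT}\ \ge\ \frac12\int_0^\infty\Big(N(u)^2+\sum_{i\in S(u)}w_i^2\Big)du\ \ge\ \frac1{\alpha_n}\int_0^\infty N(u)^2du .$$

*Proof.* Let $y_{ji}$ be the amount that $i$ drains from $j$ over all trials. Then $\sum_iy_{ji}=\sum_t\ell_{t,j}$ and $\sum_jy_{ji}=w_iz_i$. Fix $\sigma\in\mathcal F$. If $y_{ji}>0$, then $j\preceq i$, and so $W_j(\sigma)\ge W_i(\sigma)$. Therefore
$$\sum_t\mathrm{cost}(\sigma,\ell_t)=\sum_{j,i}y_{ji}W_j(\sigma)\ge\sum_iw_iz_iW_i(\sigma)=\int_0^\infty\sum_{i\in S(u)}w_iW_i(\sigma)\,du .$$
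The integrand contains $w_i^2$ for each $i\in S(u)$, and $w_iw_k$ for each unordered pair of distinct jobs $i,k\in S(u)$. This proves the first inequality. The second follows from the Cauchy–Schwarz bound $\sum_{i\in S(u)}w_i^2\ge N(u)^2/n$. ∎

**Lemma 3.** *For arbitrary weights,*
$$\mathrm{ALG}\le\int_0^\infty N(u)^2du+\sum_{i<j}\max\{w_i,w_j\}. \tag{2}$$
*For unit weights, we also have*
$$\mathrm{ALG}\le\int_0^\infty N(u-1)N(u)\,du. \tag{3}$$

*Proof.* If $i$ is processed no earlier than $j$ in trial $t$, then $z_i\ge x_{t,i}\ge x_{t,j}$. Hence $W_j(\sigma_t)\le N(x_{t,j})$, and
$$\mathrm{ALG}\le\sum_{t,j}\ell_{t,j}N(x_{t,j}). \tag{4}$$
As in a be-the-leader argument [17], we compare with the heights after the update. Since $\ell_{t,j}\le1$ and $N(x_{t,j})\ge N(x_{t+1,j})$,
$$\mathrm{ALG}\le\sum_{t,j}\ell_{t,j}N(x_{t+1,j})+\sum_{t,j}\big(N(x_{t,j})-N(x_{t+1,j})\big).$$
Lemma 1 gives $\ell_{t,j}N(x_{t+1,j})\le\int_0^\infty\rho_{t,j}(u)N(u)\,du$. By (1), the first sum is thus at most $\int_0^\infty N(u)^2du$. The second sum telescopes to
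$$\sum_j\big(W-N(z_j)\big)=\sum_j\sum_{i:\,z_i<z_j}w_i\le\sum_{i<j}\max\{w_i,w_j\}.$$
This proves (2).

For unit weights, $\rho_{t,j}(u)>0$ implies $x_{t,j}\ge u-1$ by Lemma 1. So $\ell_{t,j}N(x_{t,j})\le\int_0^\infty\rho_{t,j}(u)N(u-1)\,du$. Substituting this into (4) and using (1) proves (3). ∎

## 4 Efficient Implementation of Fill

We first show how to maintain the suppliers, and then how to simulate the continuous process.

### 4.1 Maintaining the Suppliers

We keep a rooted forest, in the manner of decremental reachability algorithms for acyclic graphs [14]. At the start of Fill, every job is an unmarked isolated root, with a cursor at the start of its list of incoming arcs. An *orphan* is an unmarked root with empty stock. The following procedure is run at level $0$ and whenever stocks run out.

**Algorithm 3 (Repair, at level $u$).** While there is an orphan $i$:

1. Advance the cursor of $i$ until it points to an arc $(k,i)\in\mathcal A$ with $k$ unmarked, or the list ends.
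2. If such an arc is found, make $k$ the parent of $i$.
3. Otherwise mark $i$, set $d_i=u$, and cut $i$ from its children.

**Lemma 4.** *After each run of Repair, the unmarked jobs are exactly the live jobs, and the root of the tree containing a live job is a valid supplier for it. Within one call of Fill, all runs together make at most $m$ links, at most $m$ cuts, and $O(n+m)$ other steps.*

*Proof.* Every link follows an arc of $\mathcal A$, so no cycle is created. A job is marked only when its stock is empty and all its in-neighbors are marked. By induction on the order of marking, no marked job is live.

When Repair ends, every unmarked job either is a root with positive stock or has an unmarked parent. Following parents from an unmarked $i$ thus leads to a root $j\preceq i$ with $r_j>0$. A job with positive stock never receives a parent, so it supplies itself.

A link along $(k,i)$ is cut only when $k$ is marked, and it is never made again. Cursors only move forward, and each job is marked once. Keeping the orphans in a queue gives the stated counts. ∎

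### 4.2 Simulating the Level

**Theorem 1.** *Fill can be implemented deterministically in $O((n+m)\log n)$ time and $O(n+m)$ space.*

*Proof.* Give job $i$ the value $0$ until the level reaches $x_i$, and the value $w_i$ from then on. By Lemma 4, the stock of a root is drained at a rate equal to the total value of its tree. We store the Euler tour of each tree in a balanced search tree [24], augmented with sums of values. A link, a cut, a change of value, and a query for the root or total value of a tree then each take $O(\log n)$ time.

Rates change only when the level reaches some $x_i$ or a stock runs out. There are at most $2n$ such events. For each root with positive stock, store its rate, the level of its last update, and its stock at that level. These determine the level at which the stock would run out, which is infinite if the rate is zero. Keep these levels and the pending $x_i$ in a heap.

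Repeatedly extract all events at the smallest level, apply them, and run Repair. A link, cut or change of value affects at most two roots. For each of them that still has stock, we bring the stock up to date and reset the rate and heap key, in $O(\log n)$ time. Lemma 4 now gives the time bound. All structures have linear size. ∎

### 4.3 Main Result

For $\alpha\ge\alpha_n$, define
$$R_n(\alpha)=\max\ \sum_{k=1}^K\left(h_{k-1}h_k-\alpha\,\frac{h_k(h_k+1)}2\right), \tag{5}$$
where the maximum is over $K\ge0$ and integers $n=h_0\ge h_1\ge\dots\ge h_K\ge0$. To see that it exists, note the identity
$$\alpha_n\,\frac{h(h+1)}2=h^2+\frac{h(n-h)}{n+1}. \tag{6}$$
If $h_k=h_{k-1}$, then deleting $h_k$ removes a nonpositive term and leaves the others unchanged. So the maximum is attained by a strictly decreasing sequence.

**Theorem 2.** *PermFill is deterministic and does not need to know $T$. For all precedence constraints, all $T$ and all $\ell_1,\dots,\ell_T\in[0,1]^n$, the following hold.*

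1. *Its $\alpha_n$-regret is at most $\sum_{i<j}\max\{w_i,w_j\}\le(n-1)W$. For unit weights, it is at most $n(n-1)/2$.*
2. *For unit weights and every $\alpha\ge\alpha_n$, its $\alpha$-regret is at most $R_n(\alpha)$.*
3. *Each trial takes $O((n+m)\log n)$ time.*

*Proof.* Part 1 follows from Lemma 2 and (2). Part 3 follows from Theorem 1, since the rest of a trial is one sort. For part 2, Lemma 2 and (3) give
$$\mathrm{ALG}-\alpha\,\mathrm{OPT}\le\int_0^\infty\left(N(u-1)N(u)-\alpha\,\frac{N(u)(N(u)+1)}2\right)du .$$
Write $u=\xi+k-1$, with $\xi\in(0,1]$ and an integer $k\ge1$. For fixed $\xi$, the integers $h_k=N(\xi+k-1)$ start at $h_0=n$, do not increase, and are eventually zero. The sum of the integrand over $k$ is therefore at most $R_n(\alpha)$. Integrating over $\xi$ completes the proof. ∎

## 5 Lower Bound

In this section the weights are one and $\mathcal A=\emptyset$. We show that part 2 of Theorem 2, as a bound over all precedence constraints, cannot be improved by any amount.

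**Theorem 3.** *Consider any deterministic algorithm, which may know $T$.*

1. *If $\alpha\ge\alpha_n$ and $T\ge n(n-1)/2$, some loss sequence forces $\alpha$-regret at least $R_n(\alpha)$. Moreover, $R_n(\alpha_n)\ge n^2/2-\frac34n\lceil\sqrt n\,\rceil$.*
2. *If $1\le\alpha<\alpha_n$, some loss sequence forces $\alpha$-regret at least $(\alpha_n-\alpha)\frac{n(n+1)}2\lfloor T/n\rfloor$.*

*Proof.* Fix integers $n=h_0\ge\dots\ge h_K\ge0$ with $T_0=\sum_{k=1}^Kh_k\le T$. The adversary plays $K$ phases, followed by zero vectors. Phase $k$ has $h_k$ trials. At its start, the adversary selects $h_{k-1}$ jobs with the largest cumulative processing times. In each trial of the phase, the selected job that the player processes first gets time $1$, and all other jobs get time $0$. Each such trial costs at least $h_{k-1}$, so
$$\mathrm{ALG}\ge\sum_{k=1}^Kh_{k-1}h_k. \tag{7}$$

Let $P_k(r)$ be the sum of the $r$ largest cumulative times after phase $k$. We claim that
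$$P_k(r)\ge\sum_{q=1}^k\min\{r,h_q\}\qquad(0\le r\le n). \tag{8}$$
This is clear for $k=0$ and for $r=0$. Assume it for $k-1$, and put $h=h_{k-1}$.

If $r\ge h$, the selected jobs lie among the $r$ largest at the start of the phase. Hence $P_k(r)\ge P_{k-1}(r)+h_k$, which gives (8). In particular, $P_k(h)\ge(k-1)h+h_k$.

If $1\le r<h$, the right side of (8) is $(k-1)r+\min\{r,h_k\}$. When the $r$-th largest cumulative time after phase $k$ is at least $k$, we have $P_k(r)\ge kr$. Otherwise it is at most $k-1$ by integrality, and
$$P_k(r)\ge P_k(h)-(h-r)(k-1)\ge(k-1)r+h_k .$$
So (8) holds in both cases.

The best fixed schedule gives value $r$ to the job with the $r$-th largest cumulative time. By (8),
$$\mathrm{OPT}=\sum_{r=0}^{n-1}\big(T_0-P_K(r)\big)\le\sum_{k=1}^K\sum_{r=0}^{n-1}\max\{h_k-r,0\}=\sum_{k=1}^K\frac{h_k(h_k+1)}2 .$$
Together with (7), this shows that for every $\alpha\ge1$ the $\alpha$-regret is at least the sum in (5).

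For part 2, take $K=\lfloor T/n\rfloor$ and all $h_k=n$. For the first claim of part 1, take a strictly decreasing maximizer of (5), which has $T_0\le n(n-1)/2$.

To estimate $R_n(\alpha_n)$, let $b=\lceil\sqrt n\,\rceil$, $K=b$ and $h_k=\max\{n-kb,0\}$. Then $h_K=0$, and by (6) the sum in (5) equals
$$\frac{n^2}2-\frac12\sum_{k=1}^K(h_{k-1}-h_k)^2-\sum_{k=1}^K\frac{h_k(n-h_k)}{n+1}\ \ge\ \frac{n^2}2-\frac{nb}2-\frac{nb}4 .\qquad ∎$$

Randomization cannot improve the order of the additive term.

**Theorem 4.** *For $1\le\alpha\le2$ and $T\ge1$, every randomized algorithm has expected $\alpha$-regret at least $n^2/16-O(n)$ on some fixed loss sequence.*

*Proof.* Let $\ell_1$ be the indicator vector of a uniformly random set of $k=\lfloor n/4\rfloor$ jobs, and let all later vectors be zero. The expected loss is $k(n+1)/2$, while $\mathrm{OPT}=k(k+1)/2$. The expected regret is thus at least $k(n-1-2k)/2=n^2/16-O(n)$. Some fixed set gives at least this average. ∎

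## 6 Smaller Factors by Randomization

By Theorem 3, a factor below $\alpha_n$ requires randomization. We now obtain such factors for unit weights, while keeping the additive term $O(n^2)$. The loss sequence is fixed in advance. The method combines local-ratio subtraction [4] with the idea, used in [11, 12], of either finding a good mixture of solutions or finding a violated inequality.

### 6.1 The Vertex Cover Graph

Let $V$ be the set of ordered pairs of incomparable jobs, where $(j,i)$ stands for "$j$ before $i$". In the graph $G$ on $V$, the vertices $(j,i)$ and $(j',i')$ are adjacent if $j\preceq i'$ and $j'\preceq i$. For $f\in[0,1]^V$, define $s(f)\in[1,n]^n$ by
$$s_j(f)=a_j+\sum_{i:\,(j,i)\in V}f_{(j,i)},\qquad a_j=|\{i:j\preceq i\}| .$$
For $\sigma\in\mathcal F$, the set $C_\sigma=\{(j,i)\in V:\sigma_j>\sigma_i\}$ is a vertex cover, because an uncovered edge would give $\sigma_i>\sigma_j\ge\sigma_{i'}>\sigma_{j'}\ge\sigma_i$. Its indicator vector satisfies $s(\mathbf 1_{C_\sigma})=\sigma$. We use the following converse.

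**Lemma 5 (Correa and Schulz [8]; Ambühl and Mastrolilli [2]).** *Given a vertex cover $C$ of $G$ and $p\in\mathbb R^n_+$, one can find in polynomial time a schedule $\tau\in\mathcal F$ with $\tau\cdot p\le s(\mathbf 1_C)\cdot p$.*

Let $\mathrm{vc}(c)$ denote the minimum weight of a vertex cover of $G$ under vertex weights $c\ge0$.

### 6.2 The Algorithm and Its Analysis

Suppose we have a $\beta$-approximation oracle for weighted vertex cover on graphs with at most $n^2$ vertices, where $\beta=2-\varepsilon$ and $0<\varepsilon\le1/2$. Fix $\delta\in(0,1]$, and put
$$B=28/\delta,\qquad\eta=\varepsilon/B,\qquad g(y)=1-\eta y,\qquad M=\lceil2n^2\eta^{-2}\ln n\rceil .$$
With $n$ experts and gains in $[-n,n]$, the Hedge algorithm has regret at most $n\sqrt{2M\ln n}\le\eta M$ over $M$ rounds [6, Theorem 2.2].

The state is a vector $\theta\in\mathbb R^V$, initially zero. A vertex $v$ is *low* if $\theta_v<1$, *high* if $\theta_v\ge B$, and *middle* otherwise. Define $f_v=1$ for low vertices, $f_v=g(\theta_v)$ for middle vertices, and $f_v=0$ for high vertices.

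**Algorithm 4 (PermCover, trial $t$).**

1. While some edge joins a high vertex to a vertex that is not low, subtract the indicator vector $c$ of its two endpoints from $\theta$.
2. Start a fresh copy of Hedge on $[n]$. For $r=1,\dots,M$:
   - (a) Let $p$ be the distribution of Hedge. Set $c_{(j,i)}=p_j$ on middle vertices and $c_v=0$ elsewhere. Let $U$ be the oracle's cover of the subgraph induced by the middle vertices, with weights $c$.
   - (b) If $\sum_{v\in U}c_v>\sum_vc_vg(\theta_v)+\eta$, subtract $c$ from $\theta$ and return to step 1.
   - (c) Otherwise, let $C$ consist of $U$ and the low vertices. Apply Lemma 5 to $C$ and $p$ to get $\tau_r$. Give Hedge the gain vector $\tau_r-s(f)$.
3. Draw $\sigma_t$ uniformly from $\tau_1,\dots,\tau_M$, and receive $\ell_t$.
4. For every vertex $(j,i)$ that is not high, add $\ell_{t,j}$ to $\theta_{(j,i)}$.

Write $f_t$ for the vector $f$ at step 3, and $\bar\sigma_t$ for the average of $\tau_1,\dots,\tau_M$.

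**Lemma 6.** *The algorithm is well defined and keeps $\theta$ in $[0,B+1]^V$. Each trial uses $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ operations and oracle calls. Every subtracted vector $c$ satisfies, just before its subtraction,*
$$\sum_vc_vg(\theta_v)\le\beta\,\mathrm{vc}(c). \tag{9}$$
*Finally, $\bar\sigma_t\le(1+2\eta)s(f_t)$ coordinatewise.*

*Proof.* Subtracted vectors lie in $[0,1]^V$ and vanish on low vertices, and step 4 skips high vertices. This gives the range of $\theta$. Each subtraction lowers $\sum_v\theta_v$ by at least $\eta$. A trial therefore has at most $n^2(B+1)/\eta$ subtractions, which bounds its running time. After step 1, every edge without a low endpoint has two middle endpoints. Hence the set $C$ in step 2(c) covers $G$.

In step 1, $\mathrm{vc}(c)=1$ and the left side of (9) is at most $g(B)+g(0)=\beta$. In step 2(b), it is less than $\sum_{v\in U}c_v$. This is at most $\beta\,\mathrm{vc}(c)$, since a cover of $G$ restricts to a cover of any induced subgraph.

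In step 2(c), we have $\tau_r\cdot p\le s(\mathbf 1_C)\cdot p\le s(f)\cdot p+\eta$. So Hedge gains at most $\eta$ per round. Its regret bound gives $\bar\sigma_{t,j}\le s_j(f_t)+2\eta$ for every $j$. Since $s_j(f_t)\ge1$, the last claim follows. ∎

For $\pi,\pi'\in\mathcal F$, let $\mathrm{dist}(\pi,\pi')$ be the number of pairs of jobs that they order differently.

**Theorem 5.** *Let $\pi_1,\dots,\pi_T\in\mathcal F$ be arbitrary, and let $D=\sum_{t<T}\mathrm{dist}(\pi_t,\pi_{t+1})$. Then PermCover satisfies*
$$\mathbb E\sum_{t=1}^T\sigma_t\cdot\ell_t\le\big(2-(1-\delta)\varepsilon\big)\sum_{t=1}^T\pi_t\cdot\ell_t+O\!\left(\frac{n^2+D}{\delta}\right),$$
*where the implied constant is absolute.*

*Proof.* Let $\theta_t$ be the state after trial $t$, with $\theta_0=0$. Let $\mathcal C_t$ be the list of vectors subtracted in trial $t$. Define $\hat\ell_t\in[0,1]^V$ by $\hat\ell_{t,(j,i)}=\ell_{t,j}$. We use the potential
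$$\Phi(\theta)=\sum_v\int_0^{\theta_v}g(y)\,dy\ \le\ (B+1)n^2 .$$
Since $\eta\le1/56$, we have $g(y)-\eta\ge1/3$ on $[0,B+1]$.

By (9), subtracting $c$ lowers $\Phi$ by at most
$$\sum_vc_v\big(g(\theta_v)+\eta\big)\le(1+3\eta)\beta\,\mathrm{vc}(c).$$
In step 4, a vertex $v$ that is not high raises $\Phi$ by at least $\hat\ell_{t,v}(g(\theta_v)-\eta)$. Such a vertex also satisfies
$$f_{t,v}\le g(\theta_v)+\eta\le(1+6\eta)\big(g(\theta_v)-\eta\big).$$
High vertices have $f_{t,v}=0$. Consequently,
$$f_t\cdot\hat\ell_t\le(1+6\eta)\Big(\Phi(\theta_t)-\Phi(\theta_{t-1})+(1+3\eta)\beta\sum_{c\in\mathcal C_t}\mathrm{vc}(c)\Big). \tag{10}$$

Let $\chi_t$ be the indicator vector of $C_{\pi_t}$, so that $\mathrm{vc}(c)\le\chi_t\cdot c$. The update rules give $\sum_{c\in\mathcal C_t}c\le\hat\ell_t+\theta_{t-1}-\theta_t$. Summation by parts yields
$$\sum_t\sum_{c\in\mathcal C_t}\mathrm{vc}(c)\le\sum_t\chi_t\cdot\hat\ell_t+\sum_{t<T}(\chi_{t+1}-\chi_t)\cdot\theta_t\le\sum_t\chi_t\cdot\hat\ell_t+(B+1)D. \tag{11}$$

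Now $s(f_t)\cdot\ell_t=a\cdot\ell_t+f_t\cdot\hat\ell_t$ and $\pi_t\cdot\ell_t=a\cdot\ell_t+\chi_t\cdot\hat\ell_t$. Put $\kappa=(1+2\eta)(1+3\eta)(1+6\eta)\le1+14\eta$. Lemma 6, (10) and (11) give
$$\sum_t\bar\sigma_t\cdot\ell_t\le\kappa\beta\sum_t\pi_t\cdot\ell_t+\kappa(B+1)(n^2+2D). \tag{12}$$
Here $\kappa\le2$ and $\kappa\beta\le\beta+28\eta=2-(1-\delta)\varepsilon$. The theorem follows because $\bar\sigma_t$ is the mean of $\sigma_t$. ∎

**Corollary 1.** *For unit weights and some $\alpha=2-\Omega(1/\sqrt{\log n})$, there is a randomized algorithm with expected $\alpha$-regret $O(n^2)$ and running time $\mathrm{poly}(n,\log T)$ per trial.*

*Proof.* Karakostas [18] gives a randomized polynomial-time $(2-\Omega(1/\sqrt{\log\nu}))$-approximation for vertex cover on $\nu$ vertices. Weights are handled by the usual reduction. Guess the largest weight $\lambda$ in an optimal cover. Take all vertices of weight zero and all neighbors of vertices heavier than $\lambda$, and discard the heavier vertices. Round the remaining weights up to multiples of $\lambda/\nu^2$, and replace a vertex of weight $k\lambda/\nu^2$ by $k$ nonadjacent twins. The new graph has at most $\nu^3$ vertices, and the ratio grows by a factor of at most $1+1/\nu$.

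With $\nu=n^2$, this gives an oracle with $\varepsilon=\Omega(1/\sqrt{\log n})$. We use it with $\delta=1/2$ and a constant comparator. The oracle can be made to return a cover always, and the bound on the number of calls in Lemma 6 does not depend on its ratio. Repeating each call $O(\log(nT))$ times ensures that all calls meet the ratio with probability at least $1-1/T$. In that event (12) holds. The other outcomes add at most $n^2$ to the expected loss. ∎

## 7 Conclusion

At the factor $2-2/(n+1)$, the regret of online scheduling under precedence constraints need not grow with the number of trials. For unit weights and $T\ge n(n-1)/2$, its deterministic minimax value is $R_n(\alpha_n)=n^2/2-O(n^{3/2})$. One near-linear-time algorithm attains this value and also handles weights. Randomization gives a smaller factor with the same optimal order of regret. A constant factor below $2$ in polynomial time would carry over to the offline problem, where it is ruled out under a variant of the Unique Games Conjecture [3].

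We leave two questions open. One is whether a deterministic near-linear-time algorithm can compete with changing schedules at the factor $\alpha_n$. The other is to determine the minimax regret for a given partial order and a given weight vector.
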